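# Measuring Fairness without Random Traffic: Low-Rank Preferences and High-Dimensional Isotropic Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system observes preference labels only for the items it shows. Dong et al. (2024) proved that ranking-based equal opportunity (REO) is then unidentifiable for arbitrary labels, and argued that no preference model can replace uniformly random traffic. We show that the answer depends on the dimension of the recommender.

Suppose the system's embeddings are uniform on the sphere in $\mathbb R^d$, and it shows the top $\alpha$ fraction of pairs by inner product. Preferences may depend on these embeddings in any way, but their rank (or nuclear norm), the inverse like rates and the inverse accuracy are at most polynomial in $1/\alpha$. If $d\gg\log(1/\alpha)$, an explicit signed reweighting of the default log estimates REO from $\alpha^{-o(1)}$ times as many rows as random traffic needs. If $d=O(\log(1/\alpha))$, REO is unidentifiable in this class.

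For noiseless incoherent ratings of rank $r\le\min\{d^{O(1)},N^c\}$, with $N$ items and between $N$ and $\mathrm{poly}(N)$ requests, more is true. When $d\ge(\log N)^{2+\gamma}$ for a fixed $\gamma>0$, nuclear norm minimization recovers every missing rating from slates of size $r\,\mathrm{polylog}\,N$. The exponent $2$ cannot be lowered.

## 1 Introduction

Recommendation systems decide which creators find an audience, so platforms need to know whether they treat groups of creators equally. *Ranking-based Equal Opportunity (REO)* [1, 2] makes this precise. Among the user-item pairs in which the user would like the item, every group should have the same fraction recommended.

The denominator of this fraction counts pairs that were never shown. Dong, Jin, Hu and Liu [3] proved that the default log does not determine it, and estimated it from *random traffic*, which shows users uniformly random items. They also asked whether a model of preferences could make random traffic unnecessary. They answered no, because two models can agree on the recommended pairs and disagree elsewhere. The question matters because random traffic shows users irrelevant content and cannot be collected after the fact.

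Their argument allows preferences to be as complicated as the recommended set. Collaborative filtering starts from the premise that preferences are much simpler. Even under that premise, the usual corrections do not apply. Exposure depends on the same latent variables as the labels, and almost every pair has exposure probability zero.

We show that a high-dimensional recommender can supply the missing randomization itself. For isotropic embeddings, we construct signed weights on the recommended pairs that no low-rank preference model can distinguish from uniform weights on all pairs. The weights depend only on the logged score. They require no fitted model, and the score need not predict preferences correctly.

This work lies between **fairness auditing with missing labels** and **matrix completion under selection bias**. Appendix A discusses both.

There are three contributions. First, we estimate REO from default traffic alone, and show that $d\asymp\log(1/\alpha)$ is the critical dimension for preferences of polynomial rank. Second, for unit nuclear norm and a range of accuracies, we determine up to a constant power how many default rows replace one random row. Third, for noiseless low-rank ratings we recover all missing labels. The slate size is within polylogarithmic factors of what uniform sampling needs, above a second critical dimension $(\log N)^{2+o(1)}$.

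## 2 Ranking-based Equal Opportunity for Embedding-Based Recommenders

A user request has a latent type $\xi$ and an item has a latent type $\zeta$. These are independent random elements of standard Borel spaces. Each item has a **sensitive attribute** $S(\zeta)\in\{1,\dots,K\}$, with $K\ge2$. Each pair has a **recommendation decision** $R\in\{0,1\}$ and a **preference label** $Y\in\{0,1\}$. Put
$$p_k=\mathbb P(Y=1,S=k),\qquad q_k=\mathbb P(Y=1,S=k\mid R=1),\qquad \pi=\mathbb P(R=1).$$
The group utilities, relative utilities and fairness penalty are
$$U_k=\mathbb P(R=1\mid Y=1,S=k)=\frac{\pi q_k}{p_k},\qquad \Delta U_k=\frac{KU_k}{\sum_jU_j}-1,\qquad \Delta_{\rm REO}=\Big(\frac1K\sum_k(\Delta U_k)^2\Big)^{1/2}.$$

**Assumption 2.1 (recommender).** The embeddings $x(\xi)$ and $v(\zeta)$ are uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. The score is $s=\langle x,v\rangle$. There is a known cutoff $t\in[0,1)$ such that $R=1$ whenever $s\ge t$. We write $\alpha=\mathbb P(s\ge t)$.

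Below the cutoff the system may do anything. Uniformity on the sphere is an idealization of what contrastive training encourages [4]. Appendix F treats some anisotropic embeddings.

**Assumption 2.2 (preferences).** The kernel $\mu(\xi,\zeta)=\mathbb P(Y=1\mid\xi,\zeta)$, viewed as an operator between the two $L^2$ spaces, has nuclear norm at most $\Gamma$, where $\Gamma\ge1$.

A rank-$r$ kernel has nuclear norm at most $\sqrt r$. The two-tower model $\mu=\exp(-\|f(\xi)-g(\zeta)\|^2)$ has nuclear norm at most $1$, for arbitrary feature maps of any dimension. No independence between preferences, groups and embeddings is assumed.

The **default traffic** $\mathcal D_{rec}$ consists of $n$ independent rows $(x,v,S,Y)$ drawn conditionally on $R=1$. The analysis in [3] also treats rows as independent. Section 3.4 considers a finite pool instead.

## 3 Computation of REO Metrics from Default Traffic

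### 3.1 Identifiability and the Embedding Dimension

An example shows why dimension matters.

**Example 3.1.** Let $\bar\mu_k(y)=\mathbb P(Y=1,S=k\mid s=y)$. Expanding the singular functions of $\mu\mathbf 1\{S=k\}$ in spherical harmonics gives
$$\bar\mu_k(y)=\sum_{\ell\ge0}c_\ell P_\ell(y),\qquad c_0=p_k,\qquad\sum_\ell|c_\ell|\le\Gamma .$$
Here $P_\ell$ are the normalized Gegenbauer polynomials. They satisfy $P_1(y)=y$ and $|P_\ell(y)|\le y^2+\frac1{d-1}$ for $\ell\ge2$. Hence, for $t\le1/2$,
$$|2\bar\mu_k(t)-\bar\mu_k(2t)-p_k|\le\Gamma\Big(6t^2+\frac3{d-1}\Big).$$
Both scores lie in the recommended region. Since $t^2\le2\log(1/\alpha)/d$, the error is small in high dimension even for a very selective system. The negative coefficient is essential: for $\mu=(1+s)/2$, any nonnegative weights of mean one on $\{s\ge t\}$ overestimate $\mathbb E\mu$ by at least $t/2$.

In low dimension, the impossibility result of [3] survives the rank restriction.

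**Theorem 3.2 (informal).** *If $R=\mathbf 1\{s\ge t\}$ and $d=O(\log(1/\alpha))$, two preference models of rank $\alpha^{-O(1)}$ produce the same default traffic, while their penalties are $0$ and at least $1/3$.*

The formal version is Theorem D.1.

### 3.2 Signed Default Traffic

We carry the cancellation in Example 3.1 to order $m$, using only a thin band of scores. Take $L\ge\max\{2,\log(1/\alpha)\}$ and an integer $1\le m\le L$. Put
$$\tau=\sqrt{L/d},\qquad h=m\tau/L,\qquad\mathcal I=[t,t+h],\qquad\Lambda=(eL/m)^m .$$
Let $\varphi$ be the density of $s$. Let $Q_0,\dots,Q_m$ be the Legendre polynomials that are orthonormal for Lebesgue measure on $\mathcal I$. Define
$$w(y)=\frac{\mathbf 1\{y\in\mathcal I\}}{\varphi(y)}\sum_{j=0}^m\mathbb E[Q_j(s)]\,Q_j(y).\tag{1}$$
The expectations are over the known law of $s$, so they require no labels.

**Lemma 3.3 (informal).** *If $d/L$ exceeds a constant, then $|w|\le\Lambda^{O(1)}/\alpha$, and the operator with kernel $w(s)-1$ has norm at most $(C\tau)^{m+1}$.*

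The formal version is Lemma C.1.

### 3.3 Fairness Metrics and Traffic Size

Our estimator divides a group's likes by its weighted likes:
$$\hat U_k=\frac{\sum_{\mathcal D_{rec}}Y\,\mathbf 1\{S=k\}}{\sum_{\mathcal D_{rec}}w(s)\,Y\,\mathbf 1\{S=k\}}.\tag{2}$$
We obtain $\widehat{\Delta U_k}$ and $\widehat{\Delta_{\rm REO}}$ by substitution.

**Theorem 3.4.** *There are absolute constants $C,C_0$ with the following property. Let Assumptions 2.1 and 2.2 hold, let $p_k,q_k\ge p>0$ for all $k$, and let $\epsilon,\delta\in(0,1/4]$. Set*
$$L=\max\Big\{\log\frac1\alpha,\ \log\frac{\Gamma}{p\epsilon}\Big\},\qquad m=\Big\lceil\frac{4\log(\Gamma/(p\epsilon))}{\log(d/L)}\Big\rceil .$$
*Suppose that $d\ge C_0L$ and*
$$n\ \ge\ \frac\pi\alpha\,\Lambda^{C}\,\frac{\log(K/\delta)}{p\epsilon^2}.$$
*Then with probability at least $1-\delta$, for every $k$,*
$$|\hat U_k-U_k|\le\epsilon U_k,\qquad|\widehat{\Delta U_k}-\Delta U_k|\le\epsilon(1+\Delta U_k),\qquad|\widehat{\Delta_{\rm REO}}-\Delta_{\rm REO}|\le\epsilon\sqrt{1+\Delta_{\rm REO}^2}.$$

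The last factor in the bound on $n$ is the amount of random traffic that [3] uses to estimate each $p_k$ to relative error $\epsilon$. For a threshold recommender $\pi=\alpha$, so the overhead is $\Lambda^C$. Two regimes stand out as $\alpha\to0$.

- If $\Gamma/(p\epsilon)\le\alpha^{-O(1)}$ and $d/\log(1/\alpha)\to\infty$, then $m=o(L)$ and the overhead is $\alpha^{-o(1)}$. With Theorem 3.2, this locates the critical dimension.
- If $\Gamma/(p\epsilon)\le d^{O(1)}$ and $d\ge L^{1+\gamma}$ for a fixed $\gamma>0$, then $m=O(1)$ and the overhead is $L^{O(1)}$.

Boosting strategies are also covered. If the system adds arbitrary boosts of size at most $b/\sqrt d$ before thresholding, then $\pi/\alpha\le e^{Cb\sqrt L}$ (Remark C.2).

The overhead cannot be avoided.

**Theorem 3.5 (informal).** *For a threshold recommender with $\Gamma=1$ and $\alpha\le p\epsilon\le(L/d)^2$, every estimator needs $\Omega(\Lambda^{1/8}/(p\epsilon^2))$ default rows.*

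The formal version is Theorem D.2.

### 3.4 Recovering All Missing Labels

Now draw $M$ requests and $N$ items, and show each request its $N_{show}$ highest-scoring items. Suppose each shown pair reveals a real rating $X_{ui}$, and $Y$ is a known function of the rating. An example is the indicator of a long watch time.

**Theorem 3.6 (informal).** *Let $N\le M\le N^{O(1)}$, and let the embeddings be uniform on the sphere with $d\ge(\log N)^{2+\gamma}$ for a fixed $\gamma>0$. Let the ratings be noiseless values of any incoherent kernel of rank $r\le\min\{d^{O(1)},N^c\}$. Then $N_{show}=r\,(\log N)^{O(1)}$ suffices for nuclear norm minimization to recover $X$ exactly, with high probability.*

*If instead $C_0\log N\le d\le c(\log N)^2/\log N_{show}$, no method recovers every rank-two model with high probability.*

The formal versions are Theorems E.1 and E.5. Recovery gives the exact REO of the finite dataset for every grouping, down to individual creators. Uniform sampling needs order $r\log N$ entries per row for incoherent matrices [5], so the default log is within polylogarithmic factors of it.

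## 4 Conclusion

For low-rank preferences and isotropic embeddings, the need for random traffic is governed by the embedding dimension. Group fairness becomes measurable above $\log(1/\alpha)$. Noiseless individual ratings become recoverable above $(\log N)^{2+o(1)}$.

These results are theoretical. The constants are not optimized, and the overhead may be large at production sizes. Strongly clustered embeddings are not covered. Assumption 2.2 cannot be verified from the default log, so random traffic remains necessary for an audit that assumes nothing about preferences.

## A Related Works

**Fairness Auditing with Missing Labels.** The audits in [3, 6, 7] acquire labels outside the recommended set. Das et al. [6] reduce the number acquired when features follow a mixture of exponential families. Inverse propensity weighting [8] needs positive exposure probabilities. Estimator (2) needs neither extra labels nor positivity.

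**Extrapolation.** Polynomial extrapolation is classical, and has been studied for noisy data and beyond the region of overlap [9, 10]. We assume no smoothness of $\mu$. The regularity of $\bar\mu_k$ follows from the nuclear norm and the dimension. The expansion in Example 3.1 is in the spirit of Schoenberg [11], and the dominance of low degrees is familiar from kernel methods [12]. Turning moment-matching signed measures into kernels of small operator norm is the idea behind Sherstov's pattern matrix method [13].

**Matrix Completion under Selection Bias.** Exact completion under uniform sampling is well understood [5, 14–17], and expander masks give approximate completion [18]. Bhattacharya and Chatterjee [19] prove consistency when exposure is a nonvanishing function of the entry. Agarwal et al. [20] allow zero exposure probabilities but use fully observed anchor blocks. Liu et al. [21] observe the entries of a positive semidefinite matrix above a threshold, generally a constant fraction of them. In Theorem E.1 the mask is sparse and comes from one matrix, while the ratings form another matrix with arbitrary dependence on the first. Our proof adapts Gross's golfing scheme [15] and Chen's use of row and column norms [16]. Its fresh randomness comes from new users and items, because the observed entries are not independent.

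## B Notation Table

| Notation | Meaning |
|---|---|
| $s,\ \varphi$ | The score and its density |
| $t,\ \alpha,\ \pi$ | The cutoff, $\mathbb P(s\ge t)$ and $\mathbb P(R=1)$ |
| $\tau,\ h,\ \mathcal I,\ \Lambda,\ w$ | As in Section 3.2; note that $\Lambda\ge\max\{eL,e^m\}$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_*,\ \Vert\cdot\Vert_q$ | Euclidean or operator norm, nuclear norm, $L^q$ norm |
| $c,\ C$ | Positive constants that may change between lines |
| $C_0$ | A large constant in hypotheses, chosen last |

## C Construction of the Signed Weights

The density of $s$ is proportional to $(1-y^2)^{(d-3)/2}$. We use the standard bounds
$$\mathbb P(s\ge y)\le e^{-dy^2/2}\ \ (y\ge0),\qquad\|s\|_j\le C\sqrt{j/d},\qquad\varphi(y)\ge c\sqrt d\,e^{-dy^2}\ \ (|y|\le\tfrac12).\tag{3}$$
The function $-(\log\varphi)'(y)=(d-3)y/(1-y^2)$ is nondecreasing. Hence the hazard rate $\varphi(y)/\mathbb P(s\ge y)$ is nondecreasing, and
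$$\mathbb P(s\ge t+y)\le\alpha e^{-(d-3)ty}\qquad(y\ge0).\tag{4}$$
Integrating the last bound in (3) also gives
$$t\ge\tfrac12\sqrt{\log(1/\alpha)/d}\qquad\text{if }C_0\le\log(1/\alpha)\le d/C_0.\tag{5}$$

For a function $z$ of the score, put $\lambda_\ell(z)=\mathbb E[z(s)P_\ell(s)]$, where $P_\ell(1)=1$. By the Funk–Hecke formula [22], the operator with kernel $z(s)$ first conditions on the embedding and then multiplies harmonics of degree $\ell$ by $\lambda_\ell(z)$. Its norm is $\sup_\ell|\lambda_\ell(z)|$.

Fix a constant $C_*\ge2$, on which $C$ and $C_0$ may depend, and put $\ell_0=\lceil C_*L\rceil$. Call $z$ **flat** if
$$\lambda_\ell(z)=0\ \ (0\le\ell\le m),\qquad|\lambda_\ell(z)|\le(C\tau)^{\min\{\ell,\ell_0\}}\ \ (\ell>m).$$

**Lemma C.1 (formal version of Lemma 3.3).** *If $d\ge C_0L$, there is $\rho\in[1/\alpha,\Lambda^C/\alpha]$ such that:*

1. *$|w|\le\rho$, and $w-1$ is flat.*
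2. *$w^2\le\rho(1+\psi_1+\psi_2)$, where $\psi_1$ is flat, $\psi_2\ge0$ and $\mathbb E\psi_2(s)\le e^{-3L}$.*

*Proof.* **Size of $w$.** By (3), $t\le\sqrt2\tau$, so $\mathcal I\subset[0,3\tau]$. Monotonicity of the hazard rate gives $\varphi(t)\ge2\alpha\varphi(0)$. On $\mathcal I$ we have $|(\log\varphi)'|\le4d\tau$, and $d\tau h=m$. Thus
$$\varphi\ge c\alpha\sqrt d\,e^{-4m}\ \text{ on }\mathcal I,\qquad\mathbb P(s\in\mathcal I)\ge\alpha\Lambda^{-C}.\tag{6}$$

The standard Legendre polynomial of degree $j$ is bounded at real $y$ by $\max\{1,(2|y|)^j\}$. After rescaling and using (3),
$$|\mathbb EQ_j(s)|\le\sqrt{(2j+1)/h}\,(C\tau/h)^j\qquad(j\le m).$$
On $\mathcal I$ we have $|Q_j|\le\sqrt{(2j+1)/h}$. So $|w\varphi|\le(C\tau/h)^m/h$. Since $\tau/h=L/m$ and $h\sqrt d=m/\sqrt L$, this gives
$$\mathbb E|w|\le(C\tau/h)^m\le e^{CL},\qquad|w|\le\Lambda^C/\alpha.$$

**Flatness.** By (1), $\mathbb E[wQ]=\mathbb EQ$ for every polynomial $Q$ of degree at most $m$. Hence $\lambda_\ell(w-1)=0$ for $\ell\le m$. Moreover, for some constant $C_1$,
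$$|\mathbb E[w\,(s-t)^j]|\le(C_1\tau)^j\qquad\text{for all }j\ge0.\tag{7}$$
For $j\le m$ this follows from moment matching and (3). For $j>m$ the left side is at most $h^j\,\mathbb E|w|$, and $h\le\tau$.

Laplace's formula [22] states that
$$P_\ell(y)=\mathbb E\big(y+\mathrm i\sqrt{1-y^2}\,s'\big)^\ell,$$
where $s'$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Both sides are polynomials, so it holds for complex $y$. It gives $|P_\ell(y)|\le(C\tau)^\ell$ whenever $\ell\le\ell_0$ and $|y|\le(2C_1+4)\tau$.

Expand $P_\ell$ around $t$, and apply (7) with Cauchy's estimate on the disc of radius $2C_1\tau$. This yields $|\lambda_\ell(w)|\le2(C\tau)^\ell$ for $\ell\le\ell_0$.

For real $y\in\mathcal I$, the base in Laplace's formula has modulus at most $\min\{1,|y|+|s'|\}$. Therefore $|P_\ell(y)|\le(C\tau)^{\ell_0}$ for $\ell>\ell_0$. Multiplying by $\mathbb E|w|\le e^{CL}$ only changes $C$. This proves part 1.

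**Second moment.** Let $\psi=\mathbf 1_{\mathcal I}/\mathbb P(s\in\mathcal I)$. Since $\mathbb P(s\in\mathcal I)\le\alpha$, we have $w^2\le\Lambda^C\psi/\alpha$. Split $\psi=\psi_{lo}+\psi_{hi}$, where
$$\psi_{lo}=\sum_{\ell\le m}\lambda_\ell(\psi)\dim_\ell P_\ell .$$
Here $\dim_\ell$ is the dimension of the harmonics of degree $\ell$, which is at most $(2ed/\ell)^\ell$ for $1\le\ell\le m$.

The bounds on $P_\ell$ show that $\psi_{hi}$ is flat. For $|y|\le4\tau$ they give
$$|\psi_{lo}(y)|\le1+\sum_{\ell=1}^m(CL/\ell)^\ell\le\Lambda^C.$$
By Cauchy–Schwarz, (3) and (6),
$$\mathbb E\big[|\psi_{lo}|\mathbf 1\{|s|>4\tau\}\big]\le\|\psi\|_2\sqrt2\,e^{-4L}\le\Lambda^Ce^{-3L}.$$
Take $\psi_1=\Lambda^{-C}\psi_{hi}$ and $\psi_2=\Lambda^{-C}|\psi_{lo}|\mathbf 1\{|s|>4\tau\}$. ∎

**Remark C.2.** The bound on $(\log\varphi)'$ also gives $\alpha\ge e^{-4}\varphi(t)\tau/L$. So the hazard rate below $t$ is at most $C\sqrt{Ld}$, and
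$$\mathbb P(s\ge t-2b/\sqrt d)\le\alpha e^{Cb\sqrt L}.$$
This proves the claim about boosts in Section 3.3.

## D Deferred Proofs for REO Estimation

*Proof of Theorem 3.4.* Take $C_*=2$. For large $C_0$ we have $m\le L$ and $C\tau\le(L/d)^{1/4}\le1/20$. Every flat kernel then has operator norm at most $p\epsilon/(20\Gamma)$.

The kernel $\mu_k=\mu\mathbf 1\{S=k\}$ has nuclear norm at most $\Gamma$ and mean $p_k$. Let $V_k=\pi w(s)Y\mathbf 1\{S=k\}$. Since $w\ne0$ implies $R=1$, trace duality gives
$$|\mathbb E[V_k\mid R=1]-p_k|=|\mathbb E[(w-1)\mu_k]|\le p\epsilon/20 .$$
Since $0\le\mu_k\le1$, part 2 of Lemma C.1 gives
$$\mathbb E[V_k^2\mid R=1]=\pi\mathbb E[w^2\mu_k]\le\pi\rho\,(p_k+p\epsilon/20+e^{-3L})\le3\pi\rho p_k.$$
Also $|V_k|\le\pi\rho$.

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, the sample means of $V_k$ and $Y\mathbf 1\{S=k\}$ are within relative error $\epsilon/10$ of $p_k$ and $q_k$, for all $k$. Then $|\hat U_k/U_k-1|\le\epsilon/4$, which implies the first two claims. The third follows from the triangle inequality and the identity $K^{-1}\sum_k(1+\Delta U_k)^2=1+\Delta_{\rm REO}^2$. ∎

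In the next two theorems, $R=\mathbf 1\{s\ge t\}$ and $K=2$. The group is a fair coin independent of the embeddings. Note that $\Delta_{\rm REO}=|U_1-U_2|/(U_1+U_2)$.

**Theorem D.1 (formal version of Theorem 3.2).** *For each $a>0$ there is $a'>0$ such that the following holds for all small $\alpha$ and $3\le d\le a\log(1/\alpha)$. Two kernels of rank at most $\alpha^{-a'}$, both with $p_k,q_k\ge1/8$, give the same law of $\mathcal D_{rec}$. Their penalties are $0$ and at least $1/3$.*

*Proof.* Choose $t_0\in(0,1/4]$ with $4at_0^2\le1/2$. By (3), $\mathbb P(s\ge t_0)\ge ct_0\sqrt\alpha>\alpha$, so $t\ge t_0$.

Round $x,v$ to the nearest points $x',v'$ of a $t_0/4$-net of size at most $(12/t_0)^d$. Put $\chi=\mathbf 1\{\langle x',v'\rangle<t_0/2\}$. Then $\chi=0$ when $s\ge t$, and $\chi=1$ when $s<0$. Its rank is at most the size of the net.

The kernels $\frac14$ and $\frac14+\frac12\chi\mathbf 1\{S=1\}$ agree on all recommended pairs. The first has $U_1=U_2$, and the second has $U_1\le U_2/2$. ∎

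**Theorem D.2 (formal version of Theorem 3.5).** *Let $\Gamma=1$, $p\le1/4$, $\epsilon\le1/16$, $L=\log(1/\alpha)\ge C_0$, $d\ge C_0L$ and $\alpha\le p\epsilon\le(L/d)^2$. Take $m$ as in Theorem 3.4. Suppose an estimator is within $\epsilon$ of $\Delta_{\rm REO}$ with probability at least $2/3$ whenever Assumption 2.2 holds and $p_k,q_k\ge p$. Then $n\ge c\Lambda^{1/8}/(p\epsilon^2)$.*

*Proof.* By (3) and (5), $\tau/2\le t\le\sqrt2\tau$. Let $j$ be the largest even integer with $(2/t)^j\le1/(64p\epsilon)$. Put $u=\log(1/(p\epsilon))/\log(d/L)\ge2$. For large $C_0$ we have $1.6u-2\le j\le2u$. Hence $j\ge2$, $m/8\le j\le m$ and $j\le L/1000$.

Define
$$\chi(s)=\frac{(1-s/t)^j}{\mathbb E(1-s/t)^j},\qquad\mu^0=2p,\qquad\mu^1=2p\big(1+16\epsilon\chi(s)\mathbf 1\{S=1\}\big).$$
The denominator is at least $1$ by Jensen's inequality. Each kernel $s^i=\langle x^{\otimes i},v^{\otimes i}\rangle$ has nuclear norm at most $1$. So both the supremum and the nuclear norm of $\mu^1$ are at most $2p+32p\epsilon(2/t)^j\le1$. Both kernels are therefore admissible.

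By (4) and $(d-3)t^2\ge L/8$,
$$\mathbb E[\chi\mid s\ge t]\le(8j/L)^j\le\tfrac12,\qquad\mathbb E[\chi^2\mid s\ge t]\le(16j/L)^{2j}\le(eL/j)^{-j}\le\Lambda^{-1/8}.$$
The penalty under $\mu^0$ is zero. Under $\mu^1$ we have $U_1/U_2\le(1+8\epsilon)/(1+16\epsilon)$, so the penalty exceeds $2\epsilon$.

The Kullback–Leibler divergence per row is at most
$$\mathbb E\Big[\frac{(\mu^1-\mu^0)^2}{\mu^0(1-\mu^0)}\ \Big|\ s\ge t\Big]\le Cp\epsilon^2\Lambda^{-1/8}.$$
Pinsker's inequality completes the proof. ∎

## E Exact Recovery of the Missing Ratings

Draw $\xi_1,\dots,\xi_M$ and $\zeta_1,\dots,\zeta_N$ independently, with $M,N\ge2$. Subscripts denote evaluation, as in $f_u=f(\xi_u)$. The ratings are
$$X_{ui}=f_u^\top Dg_i,\qquad\mathbb Eff^\top=\mathbb Egg^\top=I_r,\qquad\|f\|^2,\|g\|^2\le\bar r,$$
where $D$ is any positive diagonal matrix. This is the singular value decomposition of a rank-$r$ kernel with incoherence $\bar r/r$. The kernel is fixed before the types are drawn. Put $N_0=\min\{M,N\}$ and $L=\log(MN)$.

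**Theorem E.1 (formal version of Theorem 3.6).** *Let the embeddings and cutoff be as in Assumption 2.1. Put $m=\lceil32\log(\bar rL)/\log(d/L^2)\rceil$. For a sufficiently large absolute constant $C_0$, suppose that*
$$d\ge C_0L^2,\qquad N_0\ge(\bar rL)^{C_0},\qquad\alpha N_0\ge\bar rL^{C_0m}.$$
*Then with probability at least $1-1/(MN)$, the following holds for every $\Omega\supseteq\{(u,i):s_{ui}\ge t\}$. The matrix $X$ is the unique matrix of least nuclear norm that agrees with $X$ on $\Omega$.*

To obtain Theorem 3.6, take $\alpha=N_{show}/(2N)$. By Chernoff's bound, with high probability every slate contains all items with $s_{ui}\ge t$. The hypotheses of Theorem 3.6 give $m=O(1)$.

### E.1 Properties of the Weights

We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability can be made at most $e^{-aL}$ for any prescribed constant $a$, by choosing the other constants large enough. The bounds are uniform over the fixed functions below. The proof takes a union over at most $e^{10L}$ such events.

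The hypotheses imply that $L$ is large and $m\le L$. Put
$$z=w-1,\qquad\lambda=(\bar rL)^{-8},\qquad\eta=L^{-2},\qquad J=\lceil10L\rceil.$$
Partition the requests into $J+2$ blocks of nearly equal size, and do the same for the items. We write $A$ for a request block and $B$ for an item block. Enlarge $\rho$ by a constant factor. If $n_0$ is the smallest block size, the hypotheses give
$$L\rho\bar r/n_0\le\eta^3,\qquad\rho\bar r\le e^{L/2},\qquad\lambda\ge e^{-L}.\tag{8}$$

For an $\mathbb R^r$-valued function $e(\xi)$, define its **size**
$$[\![e]\!]=\max\big\{\sup\|e\|/\sqrt{\bar r},\ \|\mathbb Eee^\top\|^{1/2}\big\}.$$
Call $e$ **centered** if $\mathbb Eef^\top=0$. For item functions $c(\zeta)$, use $g$ in place of $f$. Every statement below also holds with requests and items exchanged.

**Lemma E.2.** *We have $|z|\le\rho$, and $z$ has operator norm at most $\lambda$. Fix a scalar function $\chi(\xi)$ with $|\chi|\le1$, and functions $e,e'$ of size at most $1$.*

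- *(a) W.o.p. over $\zeta$, $|\mathbb E_\xi[z\chi]|\le\lambda$.*
- *(b) W.o.p. over $\zeta$, $\mathbb E_\xi[z^2ee^\top]\preceq\rho I$.*
- *(c) W.o.p., $\|\operatorname{avg}_{u\in A}e_ue_u'^\top-\mathbb Eee'^\top\|\le\lambda$.*

*Proof.* The first sentence follows from Lemma C.1.

A spherical harmonic $\theta$ of degree $\ell$ satisfies $\|\theta\|_q\le(q-1)^{\ell/2}\|\theta\|_2$ for $q\ge2$ [23]. Take $q=\ell_0$, so that $C\tau\sqrt q\le(L^2/d)^{1/4}\le1/20$. The degrees $m<\ell\le\ell_0$ of $\mathbb E_\xi[z\chi]$ have total $L^q$ norm at most
$$\sum_{\ell>m}(L^2/d)^{\ell/4}\le\lambda/19.$$
The higher degrees have total $L^2$ norm at most $e^{-\ell_0}$. Markov's inequality for each part proves (a), once $C_*$ is large.

This argument applies to any flat kernel. Applying it entrywise to $\psi_1$ gives $\|\mathbb E_\xi[\psi_1ee^\top]\|\le\bar r^2\lambda\le1$ w.o.p. Also $\|\mathbb E_\xi[\psi_2ee^\top]\|\le\bar re^{-3L}\le1$. Now (b) follows from $z^2\le2w^2+2$ and Lemma C.1.

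Part (c) is Hoeffding's inequality applied entrywise, using $N_0\ge(\bar rL)^{C_0}$. ∎

We also use the following consequence of [24, Lemma 1]. Let $y_1,\dots,y_{n'}$ be i.i.d. vectors with $\|y\|^2\le b$ and $n'\le e^L$. Then w.o.p.
$$\|\operatorname{avg}_jy_j\otimes y_j\|\le2\|\mathbb Ey\otimes y\|+CLb/n'.\tag{9}$$
The bound does not involve the dimension, so it holds in separable Hilbert spaces.

### E.2 One Pair of Blocks

**Lemma E.3.** *Fix blocks $A,B$ and functions $e(\xi),c(\zeta)$ of size at most $1$. Put*
$$Z_{ui}=z_{ui}\langle e_u,c_i\rangle\ \text{ on }A\times B,\qquad e'(\xi)=\operatorname{avg}_{i\in B}z(\xi,\zeta_i)\langle e(\xi),c_i\rangle g_i.$$
*There is a centered function $e^\circ$ of size at most $\eta$, depending only on the types in $B$, such that w.o.p.*
$$\|Z\|\le\eta\sqrt{|A||B|},\qquad e'_u=e_u^\circ+Qf_u\ \text{ for all }u\in A,$$
*for some matrix $Q$ with $\|Q\|\le2\bar r^3\lambda$.*

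*Proof.* **The norm of $Z$.** Let $\phi_i=z(\cdot,\zeta_i)\langle e(\cdot),c_i\rangle\in L^2(\xi)$. By Lemma E.2(b), $\|\phi_i\|_2^2\le\rho\bar r$ w.o.p.

The kernel $z\langle e,c\rangle$ has operator norm at most $\lambda\bar r$. Indeed, its bilinear form at unit functions $\theta,\theta'$ is at most $\lambda\sum_j\|\theta e^{(j)}\|_2\|\theta'c^{(j)}\|_2\le\lambda\bar r$, where $j$ indexes coordinates. Thus $\|\mathbb E\phi\otimes\phi\|\le\lambda^2\bar r^2$.

Replacing overlong vectors by zero can only reduce this second moment. So (8) and (9) give, w.o.p.,
$$\|\operatorname{avg}_{i\in B}\phi_i\otimes\phi_i\|\le C\eta^3.\tag{10}$$

Given the types in $B$, the rows of $Z/\sqrt{|B|}$ are i.i.d. Their second moment matrix has the norm in (10). Given a typical $\xi_u$, the variables $Z_{ui}^2$ are i.i.d., bounded by $\rho^2\bar r^2$, and have mean at most $\rho\bar r$. By Bernstein's inequality, every row of $Z/\sqrt{|B|}$ has squared norm at most $3\rho\bar r$ w.o.p. Truncating again and applying (9) gives $\|Z\|^2\le C\eta^3|A||B|$.

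**The function $e'$.** For a unit vector $a$, we have $\langle e',a\rangle=\operatorname{avg}_i\langle g_i,a\rangle\phi_i$. Hence (10) and Lemma E.2(c) give $\|\mathbb E_\xi e'e'^\top\|\le C\eta^3$. By Lemma E.2(a), w.o.p.
$$\|\mathbb E_\xi e'f^\top\|=\big\|\operatorname{avg}_ig_ic_i^\top\,\mathbb E_\xi[z(\xi,\zeta_i)ef^\top]\big\|\le\bar r^3\lambda .$$

Given a typical $\xi$ independent of $B$, the summands of $e'(\xi)$ are i.i.d. They have norm at most $\rho\bar r^{3/2}$, mean squared norm at most $\rho\bar r^2$, and mean of norm at most $\bar r^{5/2}\lambda$. The matrix Bernstein inequality [25] and (8) give $\|e'(\xi)\|\le\eta\sqrt{\bar r}/2$, w.o.p. jointly over $\xi$ and $B$.

Let $\tilde e=e'\mathbf 1\{\|e'\|\le\eta\sqrt{\bar r}/2\}$. W.o.p., $\tilde e=e'$ on $A$. By Markov's inequality, w.o.p. also $\mathbb P_\xi(\tilde e\ne e')\le e^{-5L}$. Therefore $Q=\mathbb E_\xi\tilde ef^\top$ has norm at most $2\bar r^3\lambda$.

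Take $e^\circ=\tilde e-Qf$ if this has size at most $\eta$, which holds w.o.p. Otherwise take $e^\circ=0$. ∎

### E.3 Golfing over Users and Items

Let $F,G$ have rows $f_u^\top,g_i^\top$. By Lemma E.2(c), they have full column rank w.o.p. Let $\Pi_F,\Pi_G$ be the projections onto their column spaces.

Call a matrix $H$ **invisible** if $H_{ui}=0$ whenever $s_{ui}\ge t$. Decompose it as
$$H_{ui}=H^\perp_{ui}+\langle a_u,g_i\rangle+\langle f_u,b_i\rangle,\qquad H^\perp=(I-\Pi_F)H(I-\Pi_G),\qquad\sum_uf_ua_u^\top=0.\tag{11}$$
Define
$$\ell_A(e)=\operatorname{avg}_A\langle a_u,e_u\rangle,\quad\ell_B(c)=\operatorname{avg}_B\langle b_i,c_i\rangle,\quad T_A=\operatorname{avg}_Af_ua_u^\top,\quad T_B=\operatorname{avg}_Bb_ig_i^\top,$$
$$\nu=\frac{\|H^\perp\|_*}{\sqrt{MN}},\qquad\kappa=\max_{A,B}\{\|T_A\|_*,\|T_B\|_*\},\qquad\beta=\max_{u,i}\{\|a_u\|,\|b_i\|\}.$$
Write $\hat F_A=\operatorname{avg}_Af_uf_u^\top$ and $\hat G_B=\operatorname{avg}_Bg_ig_i^\top$. Trace duality gives, for any matrix $W$ on $A\times B$ and any $Q$,
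$$|\operatorname{avg}_{A\times B}W_{ui}H_{ui}^\perp|\le\frac{CL\nu\|W\|}{\sqrt{|A||B|}},\qquad|\ell_A(Qf)|,\ |\ell_B(Qg)|\le\|Q\|\kappa.\tag{12}$$

For invisible $H$ we have $w_{ui}H_{ui}=0$, so $H_{ui}=-z_{ui}H_{ui}$. Multiply by $\langle e_u,c_i\rangle$, average, and expand the right side using (11). Lemma E.3, its symmetric version and (12) show that w.o.p., for all invisible $H$,
$$\big|\operatorname{avg}_{A\times B}\langle e_u,c_i\rangle H_{ui}+\ell_A(e^\circ)+\ell_B(c^\circ)\big|\le CL\eta\nu+4\bar r^3\lambda\kappa.\tag{13}$$
Here $e^\circ$ depends only on $B$, and $c^\circ$ depends only on $A$.

**Lemma E.4.** *Fix a centered $e$ of size at most $1$, a block $A$, and a reserve of $j\le J$ other request blocks and $j$ item blocks. There is an event determined by $A$ and the reserve on which, for all invisible $H$,*
$$|\ell_A(e)|\le E_0+4^{-j}\sqrt{\bar r}\,\beta,\qquad E_0=C(L\nu+\bar r^3\lambda\kappa).$$
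*Its failure probability is at most $(2^j-1)e^{-aL}$, for any prescribed constant $a$.*

*Proof.* We prove the lemma and its symmetric version together, by induction on $j$. The case $j=0$ follows from $\|e\|\le\sqrt{\bar r}$.

For $j\ge1$, take an item block $B$ from the reserve and use (13) with $c=g$. By (11),
$$\operatorname{avg}\langle e_u,g_i\rangle H_{ui}=\operatorname{avg}\langle e_u,g_i\rangle H^\perp_{ui}+\ell_A(\hat G_Be)+\operatorname{tr}\big[(\operatorname{avg}_Ae_uf_u^\top)T_B\big].$$
By Lemma E.2(c) and (12), w.o.p. the first term is at most $CL\nu$ in absolute value. The last is at most $\lambda\kappa$, because $e$ is centered. With $e^+=(I-\hat G_B)e-e^\circ$, we obtain
$$|\ell_A(e)|\le E_0/2+|\ell_A(e^+)|+|\ell_B(c^\circ)|.$$
Redefine $e^+=0$ on the exceptional event $\|I-\hat G_B\|>\lambda$. Then $e^+$ and $c^\circ$ are centered and have size at most $1/8$.

Conditionally on $B$, the function $e^+$ is fixed, and we apply the induction hypothesis to $8e^+$. Separately, conditionally on $A$, the function $c^\circ$ is fixed, and we apply the symmetric hypothesis to $8c^\circ$. Both applications use $j-1$ reserve blocks on each side, excluding $A$ and $B$. The resulting bound is
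$$E_0/2+\tfrac14\big(E_0+4^{1-j}\sqrt{\bar r}\,\beta\big),$$
as required. A union bound gives the failure probability. ∎

With $j=J$, the bound in Lemma E.4 is at most $E_1:=E_0+e^{-13L}\beta$. There are enough blocks to keep any one block out of the reserve. So the lemma also applies to a function that depends on one block of the opposite side.

*Proof of Theorem E.1.* All bounds below hold w.o.p., simultaneously for all invisible $H$.

**Step 1: bounding $\kappa$.** Let $\Theta_{AB}=\operatorname{avg}_{A\times B}f_uH_{ui}g_i^\top$. Apply (13) with $c=g$ and $e=Qf$, where $Q$ is the identity or a matrix unit. By Lemma E.4, the trace and every entry of $\Theta_{AB}$ have absolute value at most
$$E_2:=C(L\eta\nu+\bar r^3\lambda\kappa+e^{-13L}\beta).$$
By (11),
$$\Theta_{AB}=\operatorname{avg}f_uH^\perp_{ui}g_i^\top+T_A\hat G_B+\hat F_AT_B.$$
Therefore $\|T_A+T_B\|_*\le\bar r^2E_2+CL\nu+2\lambda\kappa$.

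The matrices $T_A$, weighted by block size, average to zero by (11). So the same bound holds for $\|T_B\|_*$, and twice that bound holds for $\|T_A\|_*$. Since $\bar r^5\lambda\le L^{-8}$, we can absorb the terms in $\kappa$ to get
$$\kappa\le C\bar r^2(L\nu+e^{-13L}\beta).\tag{14}$$

**Step 2: bounding $\beta$.** Fix a request $u$ and an item block $B$. Since $w_{ui}H_{ui}=0$,
$$0=\operatorname{avg}_Bw_{ui}H_{ui}^\perp g_i+\big(\operatorname{avg}_Bw_{ui}g_ig_i^\top\big)a_u+\operatorname{avg}_Bw_{ui}\langle f_u,b_i\rangle g_i.$$
The first term has norm at most $e^L\nu$ by (8). The matrix multiplying $a_u$ is at least $I/2$, by Lemma E.2, (8) and the matrix Bernstein inequality.

Coordinate $j$ of the last term is $\ell_B(c)$, where $c(\zeta)=w(\xi_u,\zeta)g^{(j)}(\zeta)f_u$ has size at most $\rho\bar r$. Write $c=Qg+(c-Qg)$ with $Q=\mathbb E_\zeta cg^\top$. Then $\|Q\|\le\rho\bar r$, and $c-Qg$ is centered with size at most $2\rho\bar r$. Conditioning on the block containing $u$, Lemma E.4 gives $|\ell_B(c)|\le\rho\bar r(\kappa+2E_1)$.

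The same argument applies to each $b_i$. Using (14),
$$\beta\le2e^L(\nu+\kappa+2E_1)\le e^{3L}(\nu+e^{-13L}\beta).$$
Substituting back, we conclude that
$$\beta\le2e^{3L}\nu,\qquad\kappa\le C\bar r^2L\nu,\qquad E_2\le\nu/4.\tag{15}$$

**Step 3: comparing nuclear norms.** Put $V_1=(F^\top F/M)^{1/2}$ and $V_2=(G^\top G/N)^{1/2}$. Both are within $\lambda$ of $I$. Let $V_1DV_2=O\Sigma$ be the polar decomposition, with $\Sigma\succ0$.

We first show that $O$ is close to $I$ whatever the condition number of $D$, following the idea of [26]. The decomposition and its transpose give
$$(O^\top V_1-V_2)D=\Sigma(V_2^{-1}-O^\top V_1^{-1}).$$
With $W=O^\top-I$, this reads $WD+\Sigma W=E'D+\Sigma E''$, where $\|E'\|,\|E''\|\le C\lambda$. Diagonalize $\Sigma$ and compare entries. Since the eigenvalues of $D$ and $\Sigma$ are positive, $\|W\|_F\le\|E'\|_F+\|E''\|_F$. Hence, for $Q_*=V_1^{-1}OV_2^{-1}$, the absolute entries of $Q_*-I$ sum to at most $Cr^{3/2}\lambda\le1$.

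The polar factor of $X$ is $FQ_*G^\top/\sqrt{MN}$. The subgradient inequality for the nuclear norm gives
$$\frac{\|X+H\|_*-\|X\|_*}{\sqrt{MN}}\ge\nu+\Big\langle Q_*,\frac{F^\top HG}{MN}\Big\rangle.$$
The matrix $F^\top HG/(MN)$ is a convex combination of the $\Theta_{AB}$. By Step 1 and (15), the right side is at least $\nu-2E_2\ge\nu/2$.

If $\nu=0$, then (15) gives $\beta=0$ and hence $H=0$. So every nonzero invisible $H$ strictly increases the nuclear norm. Any matrix vanishing on $\Omega$ is invisible, which completes the proof. ∎

### E.4 The Exponent Two Is Necessary

**Theorem E.5.** *Let $M=N$ be large, $2\le N_{show}\le\sqrt N$, and $C_0\log N\le d\le c(\log N)^2/\log N_{show}$. There is a rating kernel with $r=\bar r=2$ on which every method fails to recover $X$ with probability at least $2/5$, given all embeddings and all ratings in the slates.*

*Proof.* Let each request carry two independent hidden uniform signs $f=(\sigma_+,\sigma_-)$. Take $D=I$ and $g=\sqrt2\,(\mathbf 1\{v^{(1)}\ge0\},\mathbf 1\{v^{(1)}<0\})$.

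Choose $t$ and $y$ so that $\mathbb P(s\ge t)=20N_{show}/N$ and $\mathbb P(s\ge y)=N^{-1/2}$. By (5), both are at least a constant multiple of $\sqrt{(\log N)/d}$.

With probability at least $1-e^{-\sqrt N}$, some request has $x^{(1)}\ge y$. Fix the first such request. With probability at least $0.99$, all items in its slate have score at least $t$.

If such an item has $v^{(1)}<0$, then its inner product with $(0,x^{(2)},\dots,x^{(d)})$ is at least $t$. That vector has norm at most $\sqrt{1-y^2}$. By (4), the expected number of these items is at most
$$20N_{show}\,e^{-(d-3)t^2y^2/2}\le1/20,$$
provided $c$ is small enough.

So with probability at least $0.9$, this request sees no item with $v^{(1)}<0$. Its sign $\sigma_-$ is then independent of the data, and any guess is wrong with probability $1/2$. Items with $v^{(1)}<0$ exist except with probability $2^{-N}$, so a wrong guess means that $X$ is not recovered. ∎

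## F Discussion on Other Embedding Distributions

Rotation invariance is not needed for estimating REO with subpolynomial overhead. Let the coordinates $x_j,v_j$ be mutually independent, with mean $0$, variance $1$ and $|x_jv_j|\le b$. Their laws are otherwise arbitrary. Let
$$s=\sum_jy_j,\qquad y_j=a_jx_jv_j,\qquad\sum_ja_j^2=1.$$
Define the effective dimension $d=1/\max_ja_j^2$. As before, $R=1$ whenever $s\ge t$, and $\alpha=\mathbb P(s\ge t)$.

**Theorem F.1.** *Fix $b$. Let Assumption 2.2 hold, with $p_k,q_k\ge p$ and $\epsilon,\delta\in(0,1/4]$. Suppose that $t\to\infty$, $t^2=o(d)$ and $\log(\Gamma/(p\epsilon))=o(t^2)$. Then estimator (2), with suitable weights $w(x,v)$, satisfies the conclusions of Theorem 3.4 with $n=(\pi/\alpha)\,\alpha^{-o(1)}\log(K/\delta)$.*

*Proof.* For $0\le\theta\le2t$, the kernel $\mathcal K_\theta=\prod_j(1+\theta y_j)$ is a probability density relative to the law of $(x,v)$. Expand it in the orthonormal multilinear monomials of $x$ and $v$. Its coefficient at an index set $T$ is $\theta^{|T|}\prod_{j\in T}a_j$.

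Put
$$\gamma=\max\{(t^2/d)^{1/4},1/t\},\qquad m=\Big\lceil\frac{2\log(\Gamma/(p\epsilon))}{\log(1/\gamma)}\Big\rceil,\qquad\Xi=(4e/\gamma)^m=e^{o(t^2)}.$$
Choose $h=o(t)$ with $3\Xi e^{-h^2/(2b^2)}\le p\epsilon/40$. Take nodes $\theta_i=t+h+i\gamma t/m$ for $0\le i\le m$. Let $c_i$ be the Lagrange coefficients for extrapolating from these nodes to $0$. The product formula for $c_i$ gives $\sum_i|c_i|\le\Xi$.

In $\sum_ic_i\mathcal K_{\theta_i}-1$, all degrees up to $m$ cancel. Its operator norm is therefore at most $\Xi(2\gamma^2)^{m+1}=o(p\epsilon/\Gamma)$.

Define
$$\mathcal G=\Big\{t\le s\le\theta_m+h,\ \sum_jy_j^2\ge1-3tb/\sqrt d\Big\},\qquad w=\mathbf 1_{\mathcal G}\sum_ic_i\mathcal K_{\theta_i}.$$
Under $\mathcal K_\theta$ the $y_j$ remain independent, with $\mathbb Es=\theta$ and $\mathbb E\sum_jy_j^2\ge1-2tb/\sqrt d$. By Hoeffding's inequality, $\mathcal G^c$ has probability at most $3e^{-h^2/(2b^2)}$ at each node. Since $0\le\mu_k\le1$, it follows that $|\mathbb E[(w-1)\mu_k]|\le p\epsilon/20$.

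On $\mathcal G$,
$$\log\mathcal K_{\theta_i}\le\theta_is-(\tfrac12-o(1))\theta_i^2\sum_jy_j^2\le(\tfrac12+o(1))t^2.$$
Bernstein's inequality gives $\alpha\le e^{-(1/2-o(1))t^2}$. Hence $|w|\le\alpha^{-1-o(1)}$ and $\mathbb Ew^2\le\Xi\sup|w|\le\alpha^{-1-o(1)}$. Since $1/(p\epsilon)=\alpha^{-o(1)}$, the concentration argument in the proof of Theorem 3.4 gives the stated sample size. ∎
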